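# THE EXACT EFFICIENCY OF DENSITY DECONVOLUTION ON A BOUNDED SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A density supported in a known bounded region of $\mathbb R^d$, with Sobolev smoothness $s>d/2$, is to be estimated in mean integrated squared error from observations having additive errors of known distribution. With no assumption on that distribution, we prove that the error-free minimax rate is attainable if and only if it has an atom, and we then find the exact asymptotic risk. This is the case $\beta=0$ of a theorem for errors whose characteristic function, multiplied by $|t|^\beta$, is asymptotic on a half-space to the Fourier transform of a finite measure. For $\beta>0$ a tail condition is also assumed. For example, for a compactly supported error density of bounded variation on the line, the rate $n^{-2s/(2s+3)}$ is attainable if and only if the error density has a jump. No condition is placed on the zeros of the characteristic function. The exact bound is attained, without knowledge of the smoothness, by selecting among conditionally unbiased versions of ordinary kernel estimators.

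*Key Words and Phrases:* Asymptotic efficiency, Deconvolution, Measurement error, Partial contamination, Pinsker's constant.

## 1. INTRODUCTION

### 1.1 The efficiency problem

Suppose that we observe $n$ independent copies of $X=U+Z$. Here $U$ has an unknown density $g$ on $\mathbb R^d$ and is independent of the error $Z$, which has a known distribution $H$ with characteristic function $\phi_H$. The observations have density $f=H*g$.

In introducing the deconvoluting kernel estimator, Stefanski and Carroll (1990) made three observations. Given the unobserved $U_j$, their estimator is unbiased for an ordinary kernel estimator. It performs better when the error distribution is more peaked. And when an unidentified fraction $1-p$ of the data is free of error, its variance grows only by the factor $(1-p)^{-2}$. These facts concern one estimator, but they raise questions about the problem itself. Which error distributions cost only a constant factor in sample size? What is the best factor? In what exact sense does peakedness determine the risk?

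For regularly decaying $\phi_H$, optimal rates go back to Carroll and Hall (1988) and Fan (1991). Hesse (1995) and Lepski and Willer (2019) obtained error-free rates under partial contamination, using conditions that keep $|\phi_H|$ away from zero. Hall and Meister (2007), Meister (2008) and Belomestny and Goldenshluger (2021) found rates when $\phi_H$ has periodically arranged zeros. The last two papers show that restrictions on the tails of $g$ can offset such zeros. Exact constants originate with Pinsker (1980), and were obtained for inverse problems in diagonal form by Cavalier and Tsybakov (2002). Jiang, Ma and Carroll (2018) assert that compact support of $g$ restores the error-free rate for errors with bounded densities. Corollary 2.2 below shows that this cannot hold for the maximal mean integrated squared error over a Sobolev ball.

For densities of bounded support we answer the first two questions for every $H$. The distribution may have a dense set of atoms, a singular continuous part and no moments, and $\phi_H$ may vanish on open sets. The same theorem answers the third question for a large class of errors. Only the sharpest singularities of $H$ carry first-order information, and the rest of $H$ enters only through the noise level $f$. To our knowledge neither the characterization nor the general constant was known. Some restriction like bounded support is unavoidable: there are lattice distributions whose characteristic functions vanish on an interval, and for these an unrestricted $g$ is not identifiable.

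### 1.2 Peaks and the variance functional

Write $\phi_v(t)=\int e^{it\cdot x}v(x)dx$, and similarly for measures. Let $e_t(x)=e^{-it\cdot x}$. The operator $a(D)$ multiplies Fourier transforms by $a(t)$, so that $|D|^2=-\Delta$. With $\|\cdot\|$ the $L^2$ norm, put
$$|v|_s=\||D|^sv\|,\qquad \|v\|_{(\alpha)}=\|(1+|D|^2)^{\alpha/2}v\|.$$
Let $Av=H*v$. Its adjoint is $A^*W(u)=EW(u+Z)$.

Fix a bounded open set $\Omega$ whose boundary has measure zero, and let $s>d/2$. Let $\mathcal G$ be the class of densities that vanish off $\Omega$ and satisfy $|g|_s^2\le L$. We assume that this inequality is strict for at least one member. By Sobolev embedding, $\mathcal G$ is a compact set of continuous functions in the supremum norm, and topological terms refer to that norm. For $\mathcal N\subset\mathcal G$ define
$$R_n(\mathcal N)=\inf_{\hat g}\sup_{g\in\mathcal N}E_g\|\hat g-g\|^2 .$$

We use two conditions on $H$. The first is that, for some $\beta\ge0$ and some finite complex measure $\mu$,
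$$|t|^\beta\phi_H(t)-\phi_\mu(t)\to0\quad\text{as }|t|\to\infty\text{ with }t_1\ge0. \tag{1.1}$$
The second is imposed only when $\beta>0$. Outside some ball, $H$ is to have a density $h\in C^{2k}$, for an integer $k\ge\beta/2$, such that for large $\varrho$
$$\iota(\varrho):=\int_{|z|>\varrho}(\Delta^kh)^2/h<\infty\qquad(0/0=0). \tag{1.2}$$
This is automatic if $H$ has bounded support. **Every distribution satisfies our conditions with $\beta=0$ and $\mu=H$.** In that case put $k=0$ and $\iota(\varrho)=H\{|z|>\varrho\}$.

Let $c(z)=\mu\{z\}$, and call $z$ a *peak of order $\beta$* if $c(z)\neq0$. Peaks of order zero are atoms. On the line, jumps and corners of an error density are peaks of orders one and two; see Section 5.

For a set $S$, let $\ell^2(S)$ be the space of square-summable functions on $S$ under counting measure. For $x\in\Omega$ and $f=H*g$ define
$$V_g(x)=\inf\Big\{\sum_y f(y)|w(y)|^2:\ w\in\ell^2(\mathbb R^d),\ \ \sum_z\overline{c(z)}\,w(u+z)=1\{u=x\}\ \text{for all }u\in\Omega\Big\}, \tag{1.3}$$
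and let
$$\kappa(g)=\int_\Omega V_g(x)\,dx .$$
Thus $V_g(x)$ is the least variance of a linear unbiased estimator of $b(x)$ in a discrete linear model. In that model $b$ is supported in $\Omega$, and the sums $\sum_uc(y-u)b(u)$ are observed with uncorrelated errors of variance $f(y)$. If there are no peaks, $\kappa=\infty$.

## 2. ASYMPTOTIC RESULTS

Put $\nu=2\beta+d$ and $r=2s/(2s+\nu)$. Let $\sigma_d$ be $(2\pi)^{-d}$ times the area of the unit sphere, so that $\sigma_1=1/\pi$. Define
$$I_1=\sigma_d\int_0^1u^{s+\nu-1}(1-u^s)du,\qquad I_2=\sigma_d\int_0^1u^{\nu-1}(1-u^s)du,$$
and, when there is a peak,
$$\Lambda(g)=I_2I_1^{\,r-1}\,(L-|g|_s^2)^{1-r}\,\kappa(g)^r. \tag{2.1}$$

**THEOREM 2.1.** *Let $\mathcal G$ be as in Section 1.2. Assume (1.1), and also (1.2) if $\beta>0$.*

*(i) If there is no peak of order $\beta$, then $n^rR_n(\mathcal N)\to\infty$ for every nonempty relatively open $\mathcal N\subset\mathcal G$.*

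*(ii) If there is a peak of order $\beta$, then $\Lambda$ is bounded and upper semicontinuous. For every such $\mathcal N$, the lower limit of $n^rR_n(\mathcal N)$ is positive and at least $\sup_{\mathcal N}\Lambda$.*

*(iii) If there is a peak of order $\beta$, there is an estimator $\hat g_n$, constructed from $H$, $\Omega$ and the data alone, such that for all admissible $s,L$ and every nonempty closed $\mathcal K\subset\mathcal G$,*
$$\limsup_{n\to\infty}\ n^r\sup_{g\in\mathcal K}E_g\|\hat g_n-g\|^2\le\max_{\mathcal K}\Lambda .$$

Hence, when there is a peak,
$$n^rR_n(\mathcal G)\to\max_{\mathcal G}\Lambda\in(0,\infty).$$
Moreover $\Lambda(g)n^{-r}$ is the local minimax risk at $g$. That is, for a ball $\mathcal N$ about $g$, the lower and upper limits of $n^rR_n(\mathcal N)$ both tend to $\Lambda(g)$ as the radius shrinks. The theorem is proved in Sections 3 and 4. Its case $\beta=0$ reads as follows.

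**COROLLARY 2.2.** *Let $H$ be any probability distribution on $\mathbb R^d$. Then $R_n(\mathcal G)=O(n^{-2s/(2s+d)})$ if and only if $H$ has an atom. In that case the local minimax risk at $g$ equals that of $n/\kappa(g)$ error-free observations, with $c(z)=H\{z\}$ in (1.3). If $c_{\max}$ is the largest mass of an atom and $c_{\rm tot}$ is the total mass of the atoms, then*
$$(2c_{\max}-c_{\rm tot})_+^2\le1/\kappa(g)\le c_{\rm tot}.$$

PROOF. For $H=\delta_0$ we have $V_g=g$ and $\kappa=1$. The first two assertions therefore follow from the theorem.

Since $f(x+z)\ge c(z)g(x)$, the constraint at $u=x$ and the Cauchy–Schwarz inequality give $V_g(x)\ge g(x)/c_{\rm tot}$. This proves the upper bound.

If $2c_{\max}>c_{\rm tot}$, a Neumann series gives $w_0$ with $\sum_zc(z)w_0(u+z)=1\{u=0\}$ for all $u\in\mathbb R^d$ and $\|w_0\|\le(2c_{\max}-c_{\rm tot})^{-1}$. Use $w_0(\cdot-x)$ in (1.3) and integrate over $x$. ∎

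The first step towards the theorem is that a single peak makes convolution stable on a bounded set. A related fact, the surjectivity of convolution by a compactly supported measure with an atom, appears in Abramczuk (1984).

Call a measurable set $\mathcal T$ *thick* if all cubes of some fixed size meet it in measure bounded away from zero. The Logvinenko–Sereda theorem (see Kovrijkine, 2001) states that then
$$\int|\phi_v|^2\le{\rm const}\int_{\mathcal T}|\phi_v|^2$$
for all $v\in L^2$ supported in a given bounded set.

Let $Cb(y)=\sum_uc(y-u)b(u)$. This is a bounded operator on $\ell^2(\mathbb R^d)$.

**LEMMA 2.3.** *If (1.1) holds and there is a peak, then for some $c_0>0$*
$$\|Av\|\ge c_0\|v\|_{(-\beta)}\quad(v\in L^2(\Omega)),\qquad\|Cb\|\ge c_0\|b\|\quad(b\in\ell^2(\Omega)).$$

PROOF. Let $c(z_0)\ne0$. The average of $e^{-it\cdot z_0}\phi_\mu(t)$ over any cube of side $l$ differs from $c(z_0)$ by at most
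$$\int_{z\ne z_0}\min\{1,2/(l|z-z_0|_\infty)\}\,|\mu|(dz),$$
which tends to zero as $l\to\infty$. Since $\phi_\mu$ is bounded, the set $\{|\phi_\mu|\ge|c(z_0)|/4\}$ is thick. By (1.1) and the evenness of $|\phi_H|$, so is
$$\mathcal T=\{t:|t|^\beta|\phi_H(t)|\ge|c(z_0)|/8\}.$$

Let $a$ be the convolution of $(1+|t|^2)^{-\beta/2}$ with $|\phi_\chi|^2$, where $0\ne\chi\in C_c^\infty$. Then $a(t)\asymp(1+|t|^2)^{-\beta/2}$, and $a$ is the transform of a compactly supported distribution. The Logvinenko–Sereda theorem therefore applies to $a\phi_v$. On $\mathcal T$ we have $a\le{\rm const}|\phi_H|$, and the first inequality follows.

The thickness argument also applies to the atomic part $\mu^\circ$ of $\mu$. Thus $\|\mu^\circ*v\|\ge c_0\|v\|$ on $L^2(\Omega)$, after decreasing $c_0$. For finitely supported $b$, take
$$v=\epsilon^{-d/2}\sum_ub(u)1_{u+[0,\epsilon]^d}$$
and let $\epsilon\to0$. Since $Cb$ is summable, $\|\mu^\circ*v\|\to\|Cb\|$, while $\|v\|\to\|b\|$. The second inequality follows by density. ∎

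Let $\Gamma$ be the countable additive group generated by the peaks. Consider the bounded operators on $\ell^2(\mathbb R^d)$ whose matrices $Q(x,y)$ are Borel functions vanishing unless $x-y\in\Gamma$. They form a norm-closed $*$-algebra, which contains all the discrete operators used below. For $Q\ge0$ put
$$\tau(Q)=\int Q(x,x)dx.$$
Translation invariance of Lebesgue measure gives
$$\tau(Q^*Q)=\sum_{\gamma\in\Gamma}\int|Q(x+\gamma,x)|^2dx=\tau(QQ^*). \tag{2.2}$$
Traces of this kind are familiar for almost periodic operators (Shubin, 1979).

For $0<\delta\le1$ define, on $\ell^2(\Omega)$,
$$J_\delta=1_\Omega\,C^*(f+\delta)^{-1}C\,1_\Omega .$$
Suppose there is a peak. Lemma 2.3 gives $\|J_\delta^{-1}\|\le B_0$, with $B_0$ independent of $\delta$ and of $g\in\mathcal G$. By weighted least squares, the infimum (1.3) with $f+\delta$ in place of $f$ equals $J_\delta^{-1}(x,x)$. It is attained at
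$$w^x=(f+\delta)^{-1}CJ_\delta^{-1}1_{\{x\}}. \tag{2.3}$$
Consequently $V_g$ is measurable and
$$\tau(J_\delta^{-1})\downarrow\kappa(g)\le B_0|\Omega|\quad\text{as }\delta\downarrow0. \tag{2.4}$$

If $\|g'-g\|_\infty\le\delta$, then $\kappa(g')\le\tau(J_\delta^{-1})$. Hence $\kappa$ is upper semicontinuous. Since $|g|_s$ is lower semicontinuous, $\Lambda$ is bounded and upper semicontinuous.

The next lemma allows us to stay away from the boundary of $\Omega$, uniformly in $\delta$.

**LEMMA 2.4.** *Let $\kappa'<\kappa(g)\le\infty$. There are $\epsilon\in(0,1)$ and a nonzero $\chi\in C_c^\infty(\Omega)$, with $0\le\chi\le1$, such that for all $0<\delta\le1$*
$$(1-\epsilon)\,\tau\{\chi(\chi J_\delta\chi+\epsilon)^{-1}\chi\}\ge\kappa' .$$

PROOF. If there is no peak, then $J_\delta=0$ and any sufficiently small $\epsilon$ works.

Otherwise take a compact $\Omega_0\subset\Omega$, let $\Omega_1=\Omega\setminus\Omega_0$, and choose $\chi=1$ on $\Omega_0$. Write $J=J_\delta$ and $G=J^{-1}$ in blocks according to this partition. The Schur complement formula gives
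$$G-(J_{00}^{-1}\oplus0)=QQ^*,\qquad Q=G\,1_{\Omega_1}G_{11}^{-1/2}.$$
As $G^2\le B_0G$, we have $Q^*Q\le B_01_{\Omega_1}$. By (2.2) and (2.4),
$$\tau(J_{00}^{-1})\ge\kappa(g)-B_0|\Omega_1|.$$

For $x\in\Omega_0$,
$$(\chi J\chi+\epsilon)^{-1}(x,x)=\sup_b\{2\,{\rm Re}\,b(x)-\langle J\chi b,\chi b\rangle-\epsilon\|b\|^2\}\ge\frac{J_{00}^{-1}(x,x)}{1+\epsilon B_0}.$$
The inequality comes from restricting to $b\in\ell^2(\Omega_0)$ and using $\|b\|^2\le B_0\langle Jb,b\rangle$. Now take $|\Omega_1|$ and $\epsilon$ small. ∎

## 3. A LOWER BOUND FOR ALL ESTIMATORS

The information operator of the problem is not diagonal in the Fourier basis, because the peaks couple distant points of $\Omega$. We therefore construct a correlated Gaussian prior from an approximate inverse square root of that operator. As in Belitser and Levit (1995), the Bayes risk is bounded by the van Trees inequality. The operator estimates needed are collected in Lemma A.1 of the Appendix.

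PROOF OF THEOREM 2.1 (i) AND (ii). There is a $g_1\in\mathcal G$ that is positive on $\Omega$ and has $|g_1|_s^2<L$. To obtain it, mix a member satisfying the strict inequality with a small amount of a smooth density that is positive exactly on $\Omega$. For any $g\in\mathcal G$ we have $\kappa((1-\alpha)g+\alpha g_1)\ge(1-\alpha)\kappa(g)$. It therefore suffices to bound the risk near a $g_0\in\mathcal N$ that is positive on $\Omega$ and has $L_0=L-|g_0|_s^2>0$. Let $f_0=H*g_0$.

*Step 1: the perturbations.* Fix $\kappa'<\kappa(g_0)$, $0<L_1<L_0$, $\eta>0$, and a nonzero real $q\in C_c^\infty(\{t_1>0\})$. Take $\chi$ and $\epsilon$ from Lemma 2.4. For a $\delta$ to be chosen in Step 2, put
$$\omega=(f_0+\delta)^{-1},\qquad M=\phi_\mu(D),\qquad\mathcal J=\chi M^*\omega M\chi .$$
The function $\omega$ is bounded and uniformly continuous.

Choose a real polynomial $P$ such that $1-\epsilon\le(x+\epsilon)P(x)^2\le1$ on an interval $[0,x_0]$ containing the spectra of $\mathcal J$ and $\chi J_\delta\chi$. With $S=\chi P(\mathcal J)$ we have
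$$\|P(\mathcal J)\|^2\le1/\epsilon,\qquad\|\omega^{1/2}MS\|\le1,\qquad\kappa_1:=\tau\{\chi P(\chi J_\delta\chi)^2\chi\}\ge\kappa'. \tag{3.1}$$
Also $\kappa_1>0$.

Set
$$I_1(q)=\frac2{(2\pi)^d}\int|t|^{2s+2\beta}q^2,\qquad I_2(q)=\frac2{(2\pi)^d}\int\frac{|t|^{2\beta}q^2}{1+q^2},$$
and define $\lambda=\lambda_n$ by
$$n^{-1}\lambda^{-2s-\nu}\kappa_1I_1(q)=L_1. \tag{3.2}$$
With $a(t)=|t|^{\beta-2k-2}q(t)$, define for complex $\theta\in L^2(\mathbb R^d)$
$$T=|\lambda D|^{2k+2}\chi\,a(\lambda D)P(\mathcal J),\qquad\psi_\theta=(2/n)^{1/2}\lambda^{-\beta}\,{\rm Re}\,T\theta .$$
The leading factor of $T$ is a power of the Laplacian. Hence $\psi_\theta$ is smooth, is supported in ${\rm supp}\,\chi$, and has integral zero.

For $\alpha\ge-\beta$ let $q_\alpha(t)=|t|^{\alpha+\beta}q(t)$. By Lemma A.1(a),
$$|\lambda D|^\alpha T=q_\alpha(\lambda D)S+\text{remainder}, \tag{3.3}$$
where the remainder has operator norm $O(\lambda)$ and Hilbert–Schmidt norm $O(\lambda^{1-d/2})$.

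*Step 2: the information.* We show that $\delta$ can be chosen so that, uniformly in $\theta$,
$$n\int(A\psi_\theta)^2/f_0\le(1+\eta)\|q(\lambda D)\theta\|^2+\{\eta+o(1)\}\|\theta\|^2. \tag{3.4}$$

Write $T\theta=\lambda^{2k}(-\Delta)^k\Psi$, where $\Psi=|\lambda D|^2\chi a(\lambda D)P(\mathcal J)\theta$. By (3.1) and Lemma A.1(a), $\|\Psi\|\le{\rm const}\|\theta\|$ for $\lambda\le1$. The constant does not depend on $\delta$ or $P$.

Let $\Omega\subset\{|u|\le\varrho_0\}$. For $|y|$ large, move $\Delta^k$ onto $h$ in the convolution $A\Delta^k\Psi(y)$. Then apply the Cauchy–Schwarz inequality with respect to $g_0(y-z)H(dz)$. For large $\varrho$ this gives
$$\int_{|y|>\varrho}|A\Delta^k\Psi|^2/f_0\le\iota(\varrho-\varrho_0)\int|\Psi|^2/g_0 .$$
When $k=0$ no density for $H$ is needed. Now $g_0$ is bounded below on ${\rm supp}\,\chi$, and $2k\ge\beta$. We can therefore fix $\varrho$, independently of $\delta$, so that the region $|y|>\varrho$ contributes at most $\eta\|\theta\|^2$ to (3.4).

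The rest of the integral is over the compact set $({\rm supp}\,H+{\rm supp}\,\chi)\cap\{|y|\le\varrho\}$. On this set $f_0$ is continuous and positive. Choose $\delta$ so that $1/f_0\le(1+\eta)\omega$ there.

The function $m(t)=|t|^\beta\phi_H(t)$ is bounded, and $\lambda^{-\beta}AT=m(D)|\lambda D|^{-\beta}T$. By (3.3) and (1.1),
$$v:=\lambda^{-\beta}\omega^{1/2}AT\theta=\omega^{1/2}Mq(\lambda D)S\theta+o(\|\theta\|).$$
By Lemma A.1(b), the factor $q(\lambda D)$ can be moved to either end of the operator product at a cost of $o(\|\theta\|)$. Moving it to the right and using (3.1) gives
$$\|v\|\le\|q(\lambda D)\theta\|+o(\|\theta\|).$$
Moving it to the left gives $\int v^2=o(\|\theta\|^2)$, because $q(t)q(-t)=0$. Since
$$n\int\omega(A\psi_\theta)^2=\|v\|^2+{\rm Re}\int v^2,$$
(3.4) follows.

*Step 3: the prior.* Let $B=1+q(\lambda D)^2$. By (3.3) and Lemma A.1(c),
$$2\lambda^d\||\lambda D|^sT\|_{HS}^2\to\kappa_1I_1(q),\qquad2\lambda^d\|TB^{-1/2}\|_{HS}^2\to\kappa_1I_2(q). \tag{3.5}$$
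For the second limit, first commute $B^{-1/2}$ with $P(\mathcal J)$. This costs $o(\lambda^{-d/2})$ in Hilbert–Schmidt norm by Lemma A.1(a) and (b), since $(1+q^2)^{-1/2}-1\in C_c^\infty$. Then apply (3.3) with $q(1+q^2)^{-1/2}$ in place of $q$.

Let $(v_j)$ be an orthonormal basis of complex $L^2$, and put $\theta_j=B^{-1/2}v_j$. Choose $N=N_n$ so that
$$\sum_{j\le N}\|T\theta_j\|^2\sim\|TB^{-1/2}\|_{HS}^2.$$
Regard the complex span $\mathcal E$ of $\theta_1,\dots,\theta_N$ as a real Euclidean space under the $L^2$ norm. Let $\theta$ be standard normal on $\mathcal E$.

The quadratic form $|\psi_\theta|_s^2$ has mean at most $L_1+o(1)$, by (3.2) and (3.5). Its largest eigenvalue is $O(n^{-1}\lambda^{-2s-2\beta})=O(\lambda^d)$, so its variance tends to zero. Likewise $E\|\psi_\theta\|^2=O(\lambda^{2s})$. Hence there is a compact $\Theta\subset\mathcal E$, of probability $1-o(1)$, on which
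$$|\psi_\theta|_s^2\le(L_0+L_1)/2,\qquad\|\psi_\theta\|\le\lambda^{s/2}.$$

Moving $\theta$ by at most one unit changes both norms by $o(1)$. On the unit neighbourhood of $\Theta$, therefore, $\psi_\theta$ tends to zero in $L^2$ and stays bounded in $|\cdot|_s$. Two things follow, uniformly in $\theta$. First, $\|\psi_\theta\|_\infty\to0$, because $s>d/2$. Second, $\langle|D|^sg_0,|D|^s\psi_\theta\rangle\to0$. Thus for large $n$, on that neighbourhood,
$$g_0+\psi_\theta\in\mathcal N,\qquad g_0+\psi_\theta\ge\{1-o(1)\}g_0. \tag{3.6}$$

Take the prior with density proportional to $\zeta^2$ times the normal density, where $\zeta(\theta)=\{1-{\rm dist}(\theta,\Theta)\}_+$. Its Fisher information in the direction $e$ is
$$E\{2\partial_e\zeta-\zeta\,{\rm Re}\langle\theta,e\rangle\}^2/E\zeta^2\le\{1+o(1)\}\|e\|^2,$$
since $|\nabla\zeta|\le1_{\Theta^c}$ almost everywhere. By (3.4) and (3.6), the prior information plus the average sample information satisfies
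$$\mathcal I(e)\le(1+2\eta)\langle Be,e\rangle$$
for large $n$.

*Step 4: the risk.* The van Trees inequality (Gill and Levit, 1995) states that the quadratic Bayes risk for a linear functional $F(\theta)$ is at least $F(e)^2/\mathcal I(e)$, for every $e\neq0$. Its regularity conditions hold here. The one-observation density is affine in $\theta$ with bounded scores, and the prior density is Lipschitz with compact support.

Take $F(\theta)=\psi_\theta(x)$, maximize over $e$, and integrate over $x$. The vectors $\theta_j,i\theta_j$ form a real orthonormal basis of $\mathcal E$ for the form $B$. Therefore
$$(1+2\eta)R_n(\mathcal N)\ge\sum_{j\le N}\big(\|\psi_{\theta_j}\|^2+\|\psi_{i\theta_j}\|^2\big)=\frac{2\lambda^{-2\beta}}n\sum_{j\le N}\|T\theta_j\|^2\sim\frac{\kappa_1I_2(q)}{n\lambda^\nu}.$$
By (3.2) the last expression equals
$$I_2(q)I_1(q)^{r-1}L_1^{1-r}\kappa_1^rn^{-r}.$$
In particular $\liminf n^rR_n(\mathcal N)>0$.

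Finally let $\eta\to0$, $L_1\to L_0$ and $\kappa'\to\kappa(g_0)$. Let $q^2$ tend from below to $(|t|^{-s}-1)_+$ on $\{t_1>0\}$, so that $I_j(q)\to I_j$. The lower limit is then at least $\Lambda(g_0)$ if there is a peak, and it is infinite if there is none. ∎

## 4. A PROCEDURE THAT ATTAINS THE BOUND

Throughout this section (1.1) holds and there is a peak. Condition (1.2) is not needed.

### 4.1 Unbiased kernels

The deconvoluting kernel estimator is built from $e_t(X)/\phi_H(-t)$, which is conditionally unbiased for $e_t(U)$. We keep conditional unbiasedness but require it only for $U\in\Omega$. This removes the division by $\phi_H$ and leaves room to reduce the variance.

By Lemma 2.3, the functional $Av\mapsto\langle v,\psi\rangle$ on $AL^2(\Omega)$ has norm at most $\|\psi\|_{(\beta)}/c_0$. Its Riesz representative defines a linear map $\mathcal B$ with
$$A^*\mathcal B\psi=\psi\ \text{ a.e. on }\Omega,\qquad\|\mathcal B\psi\|\le\|\psi\|_{(\beta)}/c_0. \tag{4.1}$$

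Fix a countable subset of complex $C_c^\infty$ that is dense in $L^2$. Fix also cutoffs $\chi_j\in C_c^\infty$ with values in $[0,1]$ and a common bounded support, equal to one on $\Omega$ and tending pointwise to $1_{\bar\Omega}$. A *system* consists of one $\chi_j$ and finitely many functions $w_\gamma$, $\gamma\in\Gamma$, from the countable set. The remaining $w_\gamma$ are zero.

Given a system, define for $t_1>0$
$$W_t^0=|t|^\beta e_t\sum_\gamma e^{it\cdot\gamma}w_\gamma,\qquad W_t=W_t^0+\mathcal B\{\chi_j(e_t-A^*W_t^0)\},\qquad W_{-t}=\overline{W_t}.$$
By (4.1), $A^*W_t=e_t$ almost everywhere on $\Omega$. The map $t\mapsto W_t$ is $L^2$-continuous on each half-space, so it has a jointly measurable version. The real kernel
$$K_\lambda^*(x,y)=(2\pi)^{-d}\int\phi_K(\lambda t)e^{it\cdot x}W_t(y)\,dt$$
then satisfies
$$E\{K_\lambda^*(x,X)\mid U\}=\lambda^{-d}K((U-x)/\lambda) \tag{4.2}$$
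whenever $\phi_K$ is real, even, bounded and compactly supported.

**LEMMA 4.1.** *For each system, $\|W_t\|\le{\rm const}(1+|t|)^\beta$. Given $g_0\in\mathcal G$ and $\kappa_2>\kappa(g_0)$, there is a system such that, with $f_0=H*g_0$,*
$$\limsup_{\lambda\to0}\lambda^\nu\int\phi_K^2(\lambda t)\Big\{\int|W_t|^2f_0\Big\}dt\le\kappa_2\int|t|^{2\beta}\phi_K^2(t)\,dt$$
*for every such $K$.*

PROOF. For any system, $e_t-|t|^{-\beta}M^*W_t^0=e_t\,\rho(t,\cdot)$, where
$$\rho(t,u)=1-\sum_\gamma\int e^{it\cdot(\gamma-z)}w_\gamma(u+z)\,\bar\mu(dz).$$
For fixed $u$ this is the Fourier transform of a finite measure. That measure has its atoms in $\Gamma$, with masses
$$\rho_\gamma(u)=1\{\gamma=0\}-\sum_z\overline{c(z)}\,w_{\gamma+z}(u+z).$$

We claim that
$$(1+|t|)^{-\beta}\|\chi_j(e_t-A^*W_t^0)\|_{(\beta)}=\|\chi_j\rho(t,\cdot)\|+o(1), \tag{4.3}$$
where the last term is bounded and tends to zero as $t_1\to\infty$.

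At frequency $t+\xi$, the transform of $(|t|^\beta A^*-M^*)(e_tw_\gamma)$ has modulus
$$\big||t|^\beta\phi_H(t+\xi)-\phi_\mu(t+\xi)\big|\,|\phi_{w_\gamma}(\xi)|.$$
The first factor is at most ${\rm const}(1+|\xi|)^\beta$ and tends to zero by (1.1). The second decreases rapidly. By dominated convergence we may replace $A^*$ by $|t|^{-\beta}M^*$ on the left of (4.3). The functions $\chi_j\rho(t,\cdot)$ have a common compact support, and each of their derivatives is bounded uniformly in $t$. Multiplication by $e_t$ shifts their transforms by $t$, and (4.3) follows. Together with (4.1) this proves the first assertion.

By (2.4), choose $\delta$ so that $\tau(J_\delta^{-1})<\kappa_2$ at $g_0$. Using (2.3), provisionally set $w_\gamma(y)=w^{y-\gamma}(y)$ for $y-\gamma\in\Omega$, and zero otherwise. Then
$$\sum_\gamma\|w_\gamma\|^2<\infty,\qquad\sum_\gamma\int f_0|w_\gamma|^2\le\tau(J_\delta^{-1}).$$
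The constraints in (1.3) say exactly that every $\rho_\gamma$ vanishes on $\Omega$.

The linear part of the map $(w_\gamma)\mapsto(\rho_\gamma)$ is bounded on $\ell^2(\Gamma;L^2)$, because $c$ is summable. Approximate $(w_\gamma)$ in that space and then take $j$ large, recalling that $\partial\Omega$ is null. For any $\epsilon>0$ this gives a system with
$$\sum_\gamma\int f_0|w_\gamma|^2\le\tau(J_\delta^{-1})+\epsilon,\qquad\sum_\gamma\|\chi_j\rho_\gamma\|^2\le\epsilon .$$

By Wiener's formula (A.1), these two sums are the means over $t$ of $|t|^{-2\beta}\int f_0|W_t^0|^2$ and of $\|\chi_j\rho(t,\cdot)\|^2$. Now use (4.1), (4.3) and the triangle inequality. They give the stated bound with $\kappa_2$ replaced by
$$\Big[\{\tau(J_\delta^{-1})+\epsilon\}^{1/2}+(\epsilon\|f_0\|_\infty)^{1/2}/c_0\Big]^2 .$$
This is less than $\kappa_2$ for small $\epsilon$. ∎

### 4.2 Selection from the data

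As in the cross-validation of Stefanski and Carroll (1990), we estimate $\int\hat gg$ without bias. Only second moments are available, so we compare candidates by medians of block means, following Lugosi and Mendelson (2020) and Lecué and Lerasle (2020).

Consider kernels whose transforms are radial, compactly supported, $[0,1]$-valued, equal to one near zero, and piecewise linear in $|t|$ with rational vertices. Enumerate all pairs consisting of a system and such a kernel.

Let $l=\lceil\log n\rceil$. For large $n$, set aside $2l^2+1$ blocks of $n_0=\lfloor n/l^3\rfloor$ observations each. From the remaining $n_1\sim n$ observations form
$$\hat g_j(x)=n_1^{-1}\sum_iK_\lambda^*(x,X_i)$$
for each of the first $l$ pairs and each $\lambda\in\{e^{-i/l}:0\le i\le l^2\}$. There are $O(l^3)$ candidates. Let $\xi_j$ be the larger of one and the radius of the support of $\phi_K(\lambda\,\cdot)$ for candidate $j$.

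On each block compute the criterion
$$\|\hat g_j\|^2-\frac2{n_0}\sum_{i\in\text{block}}{\rm Re}\,\mathcal B\hat g_j(X_i)+\frac{l^3\xi_j^{2\beta}}{n_0}.$$
Let $Y(i,j)$ be the median over blocks of the criterion for $i$ minus the criterion for $j$. Select $\hat\jmath$ to minimize $\max_iY(j,i)$ over $j$. The estimator $\hat g_n$ is the selected candidate if its norm is at most $n$, and zero otherwise.

PROOF OF THEOREM 2.1 (iii). Condition on the candidates and put
$$\mathcal L_j=\|\hat g_j-g\|^2+l^3\xi_j^{2\beta}/n_0 .$$
By (4.1), a block difference has mean $\mathcal L_i-\mathcal L_j$. Uniformly over $\mathcal G$, its variance is at most
$${\rm const}\,\|\hat g_i-\hat g_j\|^2(\xi_i^{2\beta}+\xi_j^{2\beta})/n_0\le{\rm const}\ l^{-3}(\mathcal L_i+\mathcal L_j)^2 .$$
Apply Chebyshev's inequality within blocks and Hoeffding's inequality across blocks. Except with probability $O(l^6e^{-l^2/4})$,
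$$|Y(i,j)-(\mathcal L_i-\mathcal L_j)|\le(\mathcal L_i+\mathcal L_j)/l\quad\text{for all }i,j.$$

On this event, if $j^*$ minimizes $\mathcal L_j$, then
$$Y(\hat\jmath,j^*)\le\max_iY(j^*,i)\le2\mathcal L_{j^*}/l.$$
Hence $\mathcal L_{\hat\jmath}\le\mathcal L_{j^*}(l+3)/(l-1)$. The final truncation cannot increase the loss once $n\ge2\|g\|$, and it keeps the loss $O(n^2)$ on the exceptional event. Therefore, uniformly over $\mathcal G$,
$$E_g\|\hat g_n-g\|^2\le\{1+o(1)\}\min_jE_g\mathcal L_j+o(1/n). \tag{4.4}$$

By compactness it suffices to bound the risk along sequences of true densities $g_n\to g_0\in\mathcal K$. Take $L_2>L-|g_0|_s^2$, $\kappa_2>\kappa(g_0)$ and $\epsilon>0$, and use the system of Lemma 4.1. Approximating Pinsker's transform $(1-|t|^s)_+$ from above, choose a listed kernel with
$$1-\phi_K(t)\le|t|^s,\qquad(2\pi)^{-d}\int|t|^{2\beta}\phi_K^2\le I_2-I_1+\epsilon .$$
Choose $\lambda$ from the grid so that $\lambda^{2s+\nu}\sim\kappa_2I_1/(nL_2)$. For large $n$ this specifies a candidate. Its penalty is $O(l^6\lambda^{-2\beta}/n)=o(n^{-r})$.

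Since $\phi_K=1$ near zero, (4.2) shows that, for each fixed $t_0$ and large $n$, its integrated squared bias is at most
$$\lambda^{2s}\Big\{L-(2\pi)^{-d}\int_{|t|\le t_0}|t|^{2s}|\phi_{g_n}|^2\Big\}.$$
If $t_0$ is large, this is eventually at most $L_2\lambda^{2s}$.

We also have $H*g_n\le f_0+o(1)$ uniformly. Parseval's identity and Lemma 4.1 therefore bound the integrated variance by
$$\{1+o(1)\}\kappa_2(I_2-I_1+\epsilon)/(n\lambda^\nu).$$
The sum of the two bounds is asymptotic to
$$(I_2+\epsilon)I_1^{r-1}L_2^{1-r}\kappa_2^rn^{-r}.$$
Apply (4.4), and let $\epsilon$, $L_2$ and $\kappa_2$ decrease to their limits. ∎

## 5. APPLICATIONS

**Partial contamination.** If there is exactly one peak, at $z$, then $V_g(x)=f(x+z)/|c(z)|^2$. Suppose $H=(1-p)\delta_0+pH_1$, where $p<1$ and $H_1$ is any distribution without atoms. The efficiency is then exactly
$$\frac1{\kappa(g)}=\frac{(1-p)^2}{{\rm pr}(X\in\Omega)}.$$
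Thus the factor found by Stefanski and Carroll is the best possible, apart from a gain due to observations that fall outside $\Omega$. The formula remains valid when $\phi_H$ has zeros and their estimator is undefined.

**Jumps and corners.** Let $d=1$ and let $\beta\ge1$ be an integer. Suppose that $H$ has a density $h$ satisfying (1.2), whose distributional derivative $h^{(\beta-1)}$ is a function of bounded variation. Then (1.1) holds with $\mu=i^\beta h^{(\beta)}$, and the peaks are the jumps of $h^{(\beta-1)}$. Theorem 2.1 shows that *the rate $n^{-2s/(2s+2\beta+1)}$ is attainable if and only if $h^{(\beta-1)}$ has a jump.*

For standard double-exponential errors, $\beta=2$ and $\kappa(g)={\rm pr}(X\in\Omega)$. Fractional orders also occur. A gamma distribution with shape $\beta$ and unit scale satisfies (1.1) with $\mu=e^{i\pi\beta/2}\delta_0$.

**Truncated normal and uniform errors.** Let $\Omega=(0,1)$. Let $h$ have bounded variation, vanish outside $[0,b]$, be continuous on $(0,b)$, and satisfy $h(0+)=h(b-)=h_0>0$. Up to a shift, this includes every symmetrically truncated normal density. The rate is $n^{-2s/(2s+3)}$.

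On the points of $x+b\mathbb Z$ in $(0,1+b)$, the constraints (1.3) force $w$ to be constant apart from one step, of modulus $1/h_0$, between $x$ and $x+b$. Minimizing over the constant gives
$$V_g(x)=\frac{S_-S_+}{h_0^2(S_-+S_+)},\qquad S_-=\sum_{j\le0}f(x+jb),\quad S_+=\sum_{j\ge1}f(x+jb),$$
with $0/0=0$.

For uniform errors this is $bF(x)\{1-F(x)\}$, where $F$ is the distribution function of $U$. That expression is known as the variance factor of particular estimators (Groeneboom and Jongbloed, 2003; van Es, 2011). Here its integral determines the minimax bound for all estimators.

**Scope.** When there is no peak, as for untruncated normal errors, the theorem excludes the rate $n^{-r}$ but does not give the slower true rate. For $d\ge2$ and $\beta>0$, condition (1.1) is suited to singular points and not to jumps across surfaces. The estimator of Section 4 establishes attainability; we have not studied its computation or its behaviour in finite samples.

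## APPENDIX

Say that a bounded function $F$ has *mean* $\bar F$ if, for every integrable $a$,
$$\int a(t)F(t/\lambda)dt\to\bar F\int a\qquad\text{as }\lambda\to0.$$
By the Riemann–Lebesgue lemma and dominated convergence, the transform of a finite measure has mean equal to the mass at the origin. Apply this to the convolution of a finite measure $\pi$ with its conjugate reflection. The result is Wiener's formula:
$$|\phi_\pi|^2\ \text{ has mean }\ \sum_z|\pi\{z\}|^2. \tag{A.1}$$

**LEMMA A.1.** *Let $a,\chi\in C_c^\infty$ be real and let $0<\lambda\le1$. Let $Q$ be a polynomial in $M=\phi_\mu(D)$, $M^*$ and multiplications by bounded uniformly continuous functions. Let $Q^\circ$ be the same expression on $\ell^2(\mathbb R^d)$, with $C$ in place of $M$.*

*(a) For $\alpha\ge0$, the operator $|\lambda D|^\alpha\{\chi a(\lambda D)-a(\lambda D)\chi\}$ has norm $O(\lambda)$ and Hilbert–Schmidt norm $O(\lambda^{1-d/2})$. Also $\||\lambda D|^\alpha a(\lambda D)\chi\|_{HS}=O(\lambda^{-d/2})$.*

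*(b) As $\lambda\to0$, $\|Qa(\lambda D)-a(\lambda D)Q\|\to0$.*

*(c) As $\lambda\to0$,*
$$\lambda^d\|a(\lambda D)\chi Q\|_{HS}^2\to(2\pi)^{-d}\,\tau(\chi Q^\circ Q^{\circ*}\chi)\int a^2 .$$

PROOF. (a) On the Fourier side the first operator has kernel
$$(2\pi)^{-d}|\lambda t|^\alpha\phi_\chi(t-t')\{a(\lambda t')-a(\lambda t)\}.$$
This vanishes unless $\lambda t$ or $\lambda t'$ lies in ${\rm supp}\,a$. In that case it is bounded by ${\rm const}\,\lambda(1+|t-t'|)^{-d-1}$, because $\phi_\chi$ decreases rapidly. Schur's test gives the operator bound, and integrating the square gives the Hilbert–Schmidt bound. The last assertion follows by integrating the square of the kernel $(2\pi)^{-d}|\lambda t|^\alpha a(\lambda t)\phi_\chi(t-t')$.

(b) The operator $a(\lambda D)$ is convolution with $\lambda^{-d}\check a(\cdot/\lambda)$, where $\check a$ is integrable. It commutes with $M$ and $M^*$. Its commutator with multiplication by $v$ has norm at most
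$$\int|\check a(y)|\,\|v(\cdot+\lambda y)-v\|_\infty\,dy,$$
which tends to zero for bounded uniformly continuous $v$.

(c) The transform of $\chi Qv$ at $t$ is $\langle v,Q^*(\chi e_t)\rangle$. Summing over an orthonormal basis gives
$$\|a(\lambda D)\chi Q\|_{HS}^2=(2\pi)^{-d}\int a^2(\lambda t)\,\langle\chi QQ^*\chi e_t,e_t\rangle\,dt .$$

Expand $\chi QQ^*\chi$ into terms $v_0M_1v_1\cdots M_jv_j$. Here $v_0$ has compact support, and $M_i$ is convolution with a measure $\mu_i$ equal to $\mu$ or its conjugate reflection. Such a term contributes
$$\int e^{it\cdot(z_1+\dots+z_j)}\Big\{\int v_0(x)v_1(x-z_1)\cdots v_j(x-z_1-\dots-z_j)\,dx\Big\}\mu_1(dz_1)\cdots\mu_j(dz_j)$$
to the inner product. Its mean over $t$ is the same integral restricted to $z_1+\dots+z_j=0$.

By Fubini's theorem, this set is null for any product measure with an atomless factor. Each $\mu_i$ may therefore be replaced by its atomic part. What remains is the integral over $x$ of the diagonal entry of the corresponding discrete operator. Summing the terms proves (c). ∎
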